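# The exact gap between static and dynamic routing in directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study robust network design with splittable routing. Frangioni, Pascali and Scutellà proved that static and dynamic routing have the same cost under the single-source Hose model with unitary bounds. We determine, for every bounded demand polyhedron, the worst ratio between the two costs over all directed networks and all placements of the terminals: it is the value of an explicit linear program. The ratio is 1 only if the dominant vertices of the polyhedron have disjoint supports, a condition known to be sufficient, and this remains true if only single-source networks are considered. With $k$ commodities and $N$ dominant vertices, the ratio is at most $\min\{\sqrt k,(N+1)/2\}$. The first bound is tight up to an additive $1/2$ for infinitely many $k$, and the second is attained for every $N$. For the single-source Hose model with $k$ receivers of bound 1 and an integer source bound $p\le k$, the ratio is exactly $\frac kp\bigl(1-\binom{k-p}{p}/\binom kp\bigr)$. For arbitrary single-source Hose bounds, a continuous knapsack problem gives it within a constant factor.

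**Keywords**: *Robust Network Design, Oblivious Routing, Dynamic Routing, Hose Model, Linear Programming Duality.*

## 1 Introduction

Consider a directed network $\mathcal G=(\mathcal V,\mathcal A)$ in which a unit of capacity on arc $a$ costs $c_a\ge0$. There are $k$ commodities, each with an origin and a destination, and their demand vector is only known to lie in a bounded polyhedron $\mathcal D\subseteq\mathbb R^k_+$. *Robust network design* (RND) asks for the cheapest capacities under which every vector of $\mathcal D$ can be routed. With *dynamic* routing, the flows are chosen after the demand is revealed. With *static*, or oblivious, routing, one unit flow per commodity is fixed in advance and is scaled by the demand. Throughout the paper, flows may be split among several paths.

The two versions differ sharply in complexity. The static one can be solved in polynomial time, given a separation routine for $\mathcal D$ [4]. The dynamic one is co$\mathcal{NP}$-hard already for the *single-source Hose* model, which bounds the traffic sent by a common origin and the traffic delivered to each receiver [6, 11]. For general polyhedra it has no constant-factor approximation unless $\mathcal P=\mathcal{NP}$ [1]. It is therefore natural to ask how much is lost by routing statically.

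Frangioni, Pascali and Scutellà [7, Theorem 3] showed that nothing is lost under the single-source Hose model with unitary bounds. They reached the same conclusion when the source bound is at most every receiver bound, or at least their sum. In [8] they extended it to all polyhedra whose dominant vertices have disjoint supports. Poss and Raack [15] compared both schemes with the intermediate affine routing.

A second line of work bounds the loss by the size of the instance. In directed networks, Azar et al. [3] gave an $\Omega(\sqrt k)$ lower bound. Al-Najjar, Ben-Ameur and Leguay [2], improving on Hajiaghayi et al. [12], matched it up to a constant factor. In undirected networks with $n$ nodes the worst loss is $\Theta(\log n)$, even for single-source Hose demands [10]. Outside network design, the quality of static solutions [5] and the exactness of affine ones [13] have been related to the geometry of the uncertainty set for broad classes of two-stage linear programs. None of these results gives the loss of static routing for a prescribed polyhedron outside the class of [8].

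In this paper we determine that loss. Let $\rho(\mathcal D)$ be the supremum of the ratio between the static and the dynamic optimum, over all directed networks, costs and placements of the terminals. Let $\rho_1(\mathcal D)\le\rho(\mathcal D)$ be the supremum over single-source instances. We prove the following.

- For every $\mathcal D$, the value $\rho(\mathcal D)$ is the optimum of a linear program that involves only the dominant vertices of $\mathcal D$ (Theorem 1). The splittable equivalence results of [7, 8] are the case of optimum 1.
- The sufficient condition of [8] is necessary, even for $\rho_1(\mathcal D)=1$ (Theorem 2). It is asked in [7] whether equivalence can hold with superpolynomially many dominant demand vectors. If equivalence is required on all single-source directed networks, the answer is no: there are at most $k$ dominant vertices.
- If $\mathcal D$ has $N$ dominant vertices, then $\rho(\mathcal D)\le\min\{\sqrt k,(N+1)/2\}$ (Theorem 3). Single-source examples exceed $\sqrt k-1/2$ for infinitely many $k$ and attain $(N+1)/2$ for all $N$. This gives the optimal constant in the $\Theta(\sqrt k)$ bound of [2, 3].
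- For the single-source Hose model with equal receiver bounds and a source bound that is an integer multiple of them, $\rho_1=\rho$ has a closed form (Theorem 4). For arbitrary bounds we give a simple expression that is within a constant factor of both (Theorem 5).

Section 2 contains the definitions and three lemmas. Section 3 proves the main result and its general consequences, and Section 4 treats the single-source Hose model. The extremal examples are in Section 5.

## 2 The routing gap of a demand polyhedron

Let $\mathcal K=\{1,\dots,k\}$ be the set of commodities. For $d\in\mathbb R^k$ and $S\subseteq\mathcal K$ we write $d(S)=\sum_{t\in S}d_t$. The vector $d|_S$ agrees with $d$ on $S$ and is zero elsewhere. The incidence vector of $S$ is $\mathbf 1_S$, the $t$-th unit vector is $e^t$, and $\xi^+=\max\{\xi,0\}$.

An *instance* consists of a directed network, non-negative arc costs, and for each $t\in\mathcal K$ an origin $r_t$ and a destination $v_t\ne r_t$ reachable from it. It is *single-source* if all origins equal one node $r$ and the destinations are distinct. A *routing template* $y=(y^t)_{t\in\mathcal K}$ consists of one unit flow $y^t$ from $r_t$ to $v_t$ for each $t$. We use the terminology of [7].

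**Definition 1** *Let $x\in\mathbb R_+^{\mathcal A}$. A pair $(y,x)$, where $y$ is a template,* supports *a demand $d$ if $\sum_t d_ty^t_a\le x_a$ for all $a\in\mathcal A$. The pair supports $\mathcal D$ if it supports every $d\in\mathcal D$. The vector $x$ supports $\mathcal D$ if for every $d\in\mathcal D$ there is a template $y(d)$ such that $(y(d),x)$ supports $d$.*

The static optimum $OPT(F)$ is the least value of $\sum_ac_ax_a$ over the pairs $(y,x)$ supporting $\mathcal D$. The dynamic optimum $OPT(F\,dyn)$ is the least value over the vectors $x$ supporting $\mathcal D$.

**Definition 2** *The* gap *$\rho(\mathcal D)$ is the supremum of $OPT(F)/OPT(F\,dyn)$ over all instances with $OPT(F\,dyn)>0$. The* single-source gap *$\rho_1(\mathcal D)$ is the same supremum restricted to single-source instances.*

Clearly $1\le\rho_1(\mathcal D)\le\rho(\mathcal D)$, and neither gap changes if $\mathcal D$ is multiplied by a positive number.

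A pair that supports $d$ also supports each $d'$ with $0\le d'\le d$. We may therefore assume that $\mathcal D$ is *down-closed*, that is, it contains all such $d'$ along with $d$. Discarding commodities that never have a demand, we also assume that
$$\bar d_t=\max_{d\in\mathcal D}d_t>0\qquad t\in\mathcal K .$$

A vertex of $\mathcal D$ is *dominant* if it is componentwise maximal in $\mathcal D$. Each point of $\mathcal D$ lies below a maximal point, and a maximal point is a convex combination of dominant vertices. Since flows can be averaged and scaled down, capacities that can route all dominant vertices support $\mathcal D$ (cf. [7, Lemma 1]).

The static template of [7] takes the flow of each commodity from a single demand vector. We mix the flows of several vectors, with weights that depend on the commodity.

**Lemma 1** *Let $d^h\in\mathcal D$ and $u^h\in\mathbb R^k_+$, for $h$ in a finite set $H$, satisfy*
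$$\sum_{h\in H}u^h_td^h_t\ge1\quad(t\in\mathcal K),\qquad\qquad\sum_{h\in H}\max_{t\in\mathcal K}u^h_td_t\le\gamma\quad(d\in\mathcal D).\tag{1}$$
*Then, in every instance and for every $x$ supporting $\mathcal D$, there is a template $z$ such that $(z,\gamma x)$ supports $\mathcal D$. In particular $\rho(\mathcal D)\le\gamma$.*

**Proof.** By decreasing $u$ we can make the first family of inequalities tight while preserving the second. Then
$$z^t=\sum_{h\in H}u^h_td^h_t\,y(d^h)^t$$
is a convex combination of unit flows from $r_t$ to $v_t$, so $z$ is a template. For $d\in\mathcal D$ and $a\in\mathcal A$,
$$\sum_td_tz^t_a=\sum_h\sum_t(u^h_td_t)\,d^h_t\,y(d^h)^t_a\le\sum_h\Bigl(\max_tu^h_td_t\Bigr)x_a\le\gamma x_a.\qquad\blacksquare$$

The same proof applies to undirected networks, with the flows in the two directions of an edge added together. The second sum in (1) is convex and nondecreasing in $d$, so it suffices to bound it at the dominant vertices. Also, (1) can always be satisfied with a finite $\gamma$, so $OPT(F\,dyn)=0$ implies $OPT(F)=0$.

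Lower bounds will come from the following form of weak duality.

**Lemma 2** *Let $\alpha\in\mathbb R^k_+$, and let a vector $\ell^a\in c_a\mathcal D$ be given for each arc $a$. If $\sum_{a\in P}\ell^a_t\ge\alpha_t$ for every $t$ and every path $P$ from $r_t$ to $v_t$, then $OPT(F)\ge\alpha(\mathcal K)$.*

**Proof.** If $(y,x)$ supports $\mathcal D$, then $c_ax_a\ge\sum_t\ell^a_ty^t_a$ for each $a$. Decomposing $y^t$ into paths and cycles shows that $\sum_a\ell^a_ty^t_a\ge\alpha_t$. Hence $\sum_ac_ax_a\ge\alpha(\mathcal K)$. ■

For a single source we use networks of the kind that appears, with reversed arcs, in the lower bound of [3]. Given a family $\mathcal M$ of non-empty subsets of $\mathcal K$, called *hubs*, the *hub network* has the source $r$, the destinations $v_t$, and a node $w_M$ for each $M\in\mathcal M$. The arc $(r,w_M)$ has cost $c_M$. For each $t\in M$ there is an arc $(w_M,v_t)$ of cost zero, whose capacity can thus be taken as large as needed.

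Put $f(S)=\max_{d\in\mathcal D}d(S)$. By the max-flow min-cut theorem, capacities $x_M\ge0$ on the arcs $(r,w_M)$ support $\mathcal D$ if and only if
$$\sum_{M\in\mathcal M:\,M\cap R\neq\emptyset}x_M\ \ge\ f(R)\qquad R\subseteq\mathcal K.\tag{2}$$

**Lemma 3** *Suppose that (2) holds, and that $\alpha\in\mathbb R^k_+$ satisfies $\alpha|_M\in c_M\mathcal D$ for all $M\in\mathcal M$. Then*
$$\alpha(\mathcal K)\le\rho_1(\mathcal D)\sum_{M\in\mathcal M}c_Mx_M .$$

**Proof.** In the hub network, $OPT(F\,dyn)\le\sum_Mc_Mx_M$. Apply Lemma 2 with $\ell^a=\alpha|_M$ for $a=(r,w_M)$ and $\ell^a=0$ on the other arcs. This gives $OPT(F)\ge\alpha(\mathcal K)$. ■

## 3 Static versus dynamic routing for an arbitrary polyhedron

Let $d^h$, $h\in H$, be the dominant vertices of $\mathcal D$, and let $N=|H|$. The best factor that Lemma 1 yields from these vectors is
$$\Gamma(\mathcal D)=\min\Bigl\{\ \max_{g\in H}\sum_{h\in H}\max_{t\in\mathcal K}u^h_td^g_t\ :\ u\ge0,\ \ \sum_{h\in H}u^h_td^h_t\ge1\ \ (t\in\mathcal K)\Bigr\}.\tag{3}$$
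This is a linear program of size polynomial in $k$ and $N$. Indeed, it amounts to minimizing $\gamma$ subject to
$$\gamma\ge\sum_hs_{gh},\qquad s_{gh}\ge u^h_td^g_t,\qquad\sum_hu^h_td^h_t\ge1,$$
with $u\ge0$ and $\gamma,s$ free. It is feasible and bounded below. Attach multipliers $\mu_g$, $\pi^{gh}_t$ and $\alpha_t$ to the three groups of constraints. By duality, $\Gamma(\mathcal D)$ is the maximum of $\alpha(\mathcal K)$ over all $\alpha,\mu,\pi\ge0$ such that
$$\sum_{g\in H}\mu_g=1,\qquad\sum_{t\in\mathcal K}\pi^{gh}_t=\mu_g\qquad g,h\in H,\tag{4}$$
$$\alpha_td^h_t\le\sum_{g\in H}\pi^{gh}_td^g_t\qquad h\in H,\ t\in\mathcal K.\tag{5}$$

One may read (4)–(5) as a schedule. Machine $g$ is available for time $\mu_g$ and serves commodity $t$ at speed $d^g_t/\alpha_t$. When the demand is $d^h$, it spends time $\pi^{gh}_t$ on $t$. An arc, unlike such a machine, serves all commodities at the same speed. We shall therefore simulate a machine by a grid that each commodity has to cross along its own axis, and encode the speeds in the side lengths. Grids with one axis per commodity were used by Saks, Samorodnitsky and Zosin [16] for the directed multicut problem.

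**Theorem 1** *For every bounded demand polyhedron, $\rho(\mathcal D)=\Gamma(\mathcal D)$. More precisely:*

*(a) in every instance, if $x$ supports $\mathcal D$, then there is a template $z$ such that $(z,\Gamma(\mathcal D)x)$ supports $\mathcal D$;*

*(b) for every $\varepsilon>0$ there is an acyclic instance, with costs in $\{0,1\}$ and $2k$ distinct terminals, in which $OPT(F)/OPT(F\,dyn)\ge\Gamma(\mathcal D)-\varepsilon$.*

**Proof.** Part (a) is Lemma 1 applied to an optimal solution of (3). It implies $\Gamma(\mathcal D)\ge1$.

For (b), take $(\alpha,\mu,\pi)$ satisfying (4)–(5) with $\alpha(\mathcal K)=\Gamma(\mathcal D)$, and a positive integer $L$. Create distinct nodes $r_t,v_t$ for all $t$. If $\alpha_t=0$, join $r_t$ to $v_t$ by an arc of cost zero. For $g\in H$ define
$$\mathcal K_g=\{t:\alpha_t>0,\ d^g_t>0\},\qquad n_{gt}=\lceil L\alpha_t/d^g_t\rceil\quad(t\in\mathcal K_g).$$
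For each $g$ with $\mathcal K_g\ne\emptyset$, build a separate copy of the grid $Q_g=\prod_{t\in\mathcal K_g}\{1,\dots,n_{gt}\}$ as follows. Each point $q\in Q_g$ gives two nodes $q^-,q^+$ and a *point arc* $(q^-,q^+)$ of cost 1. For each $q\in Q_g$ and $t\in\mathcal K_g$, add these arcs of cost zero:

- $(r_t,q^-)$, if $q_t=1$;
- $(q^+,(q+e^t)^-)$, if $q_t<n_{gt}$;
- $(q^+,v_t)$, if $q_t=n_{gt}$.

The network is acyclic. Each $t$ with $\alpha_t>0$ belongs to some $\mathcal K_g$, so every destination is reachable from its origin.

*The static cost.* Put $\ell^a=d^g$ on the point arcs of $Q_g$, and $\ell^a=0$ on the arcs of cost zero. Let $\alpha_t>0$. No arc enters an origin or leaves a destination, so a path from $r_t$ to $v_t$ runs through a single grid $Q_g$, and $t\in\mathcal K_g$. Along the path, coordinate $t$ goes from 1 to $n_{gt}$ in steps of at most one. The path thus contains at least $n_{gt}$ point arcs, and its length for commodity $t$ is at least $n_{gt}d^g_t\ge L\alpha_t$. By Lemma 2,
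$$OPT(F)\ge L\,\Gamma(\mathcal D).\tag{6}$$

*The dynamic cost.* Let $C=\max\{d^g_t/\alpha_t:g\in H,\ t\in\mathcal K_g\}$, which does not depend on $L$. Give each point arc of $Q_g$ capacity $\mu_g(L+C)/|Q_g|$, and give the arcs of cost zero a large capacity. By (4), the total cost is at most $L+C$.

Fix $h\in H$. By (5), for each $t$ with $\alpha_t>0$ we can write
$$d^h_t=\sum_{g:\,t\in\mathcal K_g}\xi_{gt},\qquad 0\le\xi_{gt}\le\pi^{gh}_td^g_t/\alpha_t .$$
Send the amount $\xi_{gt}$ through $Q_g$, divided equally among the $|Q_g|/n_{gt}$ grid lines parallel to axis $t$. Each point lies on exactly one line of each direction. Hence each point arc of $Q_g$ carries
$$\sum_{t\in\mathcal K_g}\frac{\xi_{gt}n_{gt}}{|Q_g|}\le\frac1{|Q_g|}\sum_{t\in\mathcal K_g}\pi^{gh}_t\frac{d^g_t}{\alpha_t}\Bigl(\frac{L\alpha_t}{d^g_t}+1\Bigr)\le\frac{\mu_g(L+C)}{|Q_g|}.$$
Commodities with $\alpha_t=0$ use their direct arcs. Thus every dominant vertex can be routed, and $OPT(F\,dyn)\le L+C$. This optimum is positive because $OPT(F)$ is. By (6), the ratio is at least $\Gamma(\mathcal D)L/(L+C)$, which tends to $\Gamma(\mathcal D)$ as $L$ grows. ■

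For the unitary single-source Hose polyhedron, the dominant vertices are the unit vectors, and $u^h=d^h$ gives $\Gamma(\mathcal D)=1$. Part (a) then reduces to [7, Theorem 3]. In general, the theorem shows that mixing weights chosen without looking at the network achieve the best possible worst-case factor.

We next identify the polyhedra with no gap. The implication from (i) to (ii) below is the splittable case of the result of [8]. The converse is the new part.

**Theorem 2** *The following statements are equivalent:*

*(i) the dominant vertices of $\mathcal D$ have pairwise disjoint supports;*

*(ii) $\rho(\mathcal D)=1$;*

*(iii) $\rho_1(\mathcal D)=1$.*

*In particular, $\rho_1(\mathcal D)=1$ implies $N\le k$.*

**Proof.** Under (i), put $u^h_t=1/d^h_t$ on the support of $d^h$ and $u^h_t=0$ elsewhere. This is a solution of (3) of value 1, so (ii) holds. Clearly (ii) implies (iii).

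Assume (iii). We shall apply Lemma 3 to hubs contained in a set $S\subseteq\mathcal K$ and to a vector $\alpha$ vanishing outside $S$. In that situation it suffices to check (2) for $R\subseteq S$. Indeed, for each $t\notin S$ we can add a hub $\{t\}$ of cost zero and capacity $\bar d_t$, and $f(R)\le f(R\cap S)+\bar d(R\setminus S)$ for all $R$.

Call $S$ *compatible* if $\bar d|_S\in\mathcal D$ or, equivalently, $f(S)=\bar d(S)$. Singletons are compatible, and so are subsets of compatible sets.

*Claim 1. Let $|S|\ge3$ and let $i,j\in S$ be distinct. If $S\setminus\{i\}$ and $S\setminus\{j\}$ are compatible, then so is $S$.*

Suppose not, and choose $\tau>0$ with $\tau\le\bar d(S)-f(S)$ and $\tau\le\min_t\bar d_t$. Take the hubs $\{t\}$, $t\in S$, with capacities $\bar d_t-\tau$. Take also the two large hubs $S\setminus\{i\}$ and $S\setminus\{j\}$, each with capacity $(|S|-1)\tau/2\ge\tau$.

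The sets $\{i\}$ and $\{j\}$ meet one large hub, and every other non-empty subset of $S$ meets both. So the large hubs contribute at least $|R|\tau$ to the left side of (2) for every $R\subsetneq S$, and that side is at least $\bar d(R)\ge f(R)$. For $R=S$ it equals $\bar d(S)-\tau\ge f(S)$. All these hubs are compatible, so Lemma 3 applies with $\alpha=\bar d|_S$ and unit costs. It gives $\bar d(S)\le\bar d(S)-\tau$, a contradiction.

By Claim 1 with $|S|=3$, the relation "$\{i,j\}$ is compatible" is transitive, and hence an equivalence relation. Let $S_1,\dots,S_J$ be its classes. By Claim 1 and induction on the size, every subset of a class is compatible. Thus $\bar d|_{S_j}\in\mathcal D$ for all $j$.

*Claim 2. If $S$ has at most one element in each class, then $\sum_{t\in S}d_t/\bar d_t\le1$ for all $d\in\mathcal D$.*

We may assume $|S|\ge2$. Take the hub $S$ with capacity $\tau$ and the hubs $\{t\}$, $t\in S$, with capacities $\bar d_t-\tau$. For non-empty $R\subseteq S$, condition (2) reads
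$$\bar d(R)-(|R|-1)\tau\ge f(R).$$
This is an equality for $|R|=1$. For $|R|\ge2$ the set $R$ is not compatible, so the inequality holds for small $\tau>0$. Lemma 3 with $\alpha=d|_S$, $c_S=1$ and $c_{\{t\}}=d_t/\bar d_t$ gives
$$d(S)\le\tau+\sum_{t\in S}\frac{d_t}{\bar d_t}(\bar d_t-\tau)=d(S)+\tau\Bigl(1-\sum_{t\in S}\frac{d_t}{\bar d_t}\Bigr),$$
which proves the claim.

Now let $d\in\mathcal D$ and $\lambda_j=\max_{t\in S_j}d_t/\bar d_t$. Then $d\le\sum_j\lambda_j\bar d|_{S_j}$, and $\sum_j\lambda_j\le1$ by Claim 2. So $d$ lies below a convex combination of the points $\bar d|_{S_j}\in\mathcal D$. If $d$ is maximal, it equals this combination. If it is also a vertex, it is one of the points $\bar d|_{S_j}$. Their supports are disjoint, so (i) holds. ■

The dual program also gives bounds that hold for all polyhedra.

**Theorem 3** *If $\mathcal D\subseteq\mathbb R^k_+$ has $N$ dominant vertices, then*
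$$\rho(\mathcal D)=\Gamma(\mathcal D)\le\min\Bigl\{\sqrt k,\ \frac{N+1}2\Bigr\}.$$

**Proof.** Let $(\alpha,\mu,\pi)$ be optimal for (4)–(5), and put $\sigma_t=\sum_g\mu_g(d^g_t)^2$. If $\sigma_t=0$, then the right side of (5) vanishes for all $h$, because $\pi^{gh}_t\le\mu_g$. In that case $\alpha_t=0$. From now on $t$ ranges over the commodities with $\sigma_t>0$. Let $\varphi^g_t=d^g_t/\sqrt{\sigma_t}$, so that
$$\sum_g\mu_g(\varphi^g_t)^2=1.\tag{7}$$
Multiply (5) by $\mu_hd^h_t/\sigma_t$, sum over $h$ and $t$, and use (4):
$$\Gamma(\mathcal D)\le\sum_{g,h}\mu_h\sum_t\pi^{gh}_t\varphi^g_t\varphi^h_t\le\sum_{g,h}\mu_g\mu_h\max_t\varphi^g_t\varphi^h_t.\tag{8}$$
The weights $\mu_g\mu_h$ sum to 1. By the Cauchy–Schwarz inequality and (7),
$$\Gamma(\mathcal D)^2\le\sum_{g,h}\mu_g\mu_h\sum_t(\varphi^g_t)^2(\varphi^h_t)^2\le k .$$

For the second bound we estimate the terms of the last sum in (8) separately. By (7), a term with $g=h$ is at most $\mu_g$. For $g\ne h$, (7) gives $\sqrt{\mu_g\mu_h}\,\varphi^g_t\varphi^h_t\le1/2$, so the term is at most $\sqrt{\mu_g\mu_h}/2\le(\mu_g+\mu_h)/4$. The total is at most $1+(N-1)/2$. ■

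The passage from (8) to $\sqrt k$ is the second-moment estimate familiar from sums of spectral radii of graphs; see [14].

**Corollary 1** *In a directed network with positive capacities $x$ and $k$ commodities, there is a template $z$ such that $(z,\sqrt k\,x)$ supports every demand that can be routed within $x$. That is, oblivious routing has competitive ratio at most $\sqrt k$ for congestion.*

**Proof.** The demands that can be routed within $x$ form a bounded polyhedron. Apply Theorems 1(a) and 3 to it. ■

## 4 The single-source Hose model

Given a source bound $B>0$ and receiver bounds $b_t>0$, the single-source Hose polyhedron is
$$\mathcal D_{Ss}=\{d\in\mathbb R^k_+:\ d(\mathcal K)\le B,\ \ d_t\le b_t\ \ (t\in\mathcal K)\}.$$
The instances of Theorem 1(b) have several origins. In this section the lower bounds come from hub networks instead, so they hold for $\rho_1$.

### 4.1 Equal receiver bounds

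**Theorem 4** *Let $b_t=b$ for all $t$, and let $B=pb$ for an integer $p$ with $1\le p\le k$. Then*
$$\rho_1(\mathcal D_{Ss})=\rho(\mathcal D_{Ss})=\frac kp\left(1-\frac{\binom{k-p}p}{\binom kp}\right).\tag{9}$$

**Proof.** Scale so that $b=1$. The dominant vertices are the vectors $\mathbf 1_M$ with $|M|=p$. Let $\nu(s)=\binom kp-\binom{k-s}p$ be the number of $p$-subsets of $\mathcal K$ that meet a given $s$-subset. The right side of (9) equals $\nu(p)/\binom{k-1}{p-1}$.

Give the vertex $\mathbf 1_M$ the weights $u^M=\mathbf 1_M/\binom{k-1}{p-1}$. Each commodity belongs to $\binom{k-1}{p-1}$ sets $M$, so these weights are feasible in (3). Their value is $\nu(p)/\binom{k-1}{p-1}$, which proves the upper bound.

For the lower bound, take all $p$-subsets as hubs, with $c_M=1$ and $x_M=p/\nu(p)$. We have $\nu(0)=0$, and the increments $\nu(s+1)-\nu(s)=\binom{k-s-1}{p-1}$ are non-negative and nonincreasing. Hence $\nu(s)\ge\nu(p)\min\{s,p\}/p$. Since $f(R)=\min\{|R|,p\}$, this is condition (2). Lemma 3 with $\alpha=\mathbf 1_{\mathcal K}$ gives
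$$\rho_1(\mathcal D_{Ss})\ge\frac{k\,\nu(p)}{p\binom kp}=\frac{\nu(p)}{\binom{k-1}{p-1}}.\qquad\blacksquare$$

The cases $p=1$ and $p=k$, where (9) equals 1, are those treated in [7]. The gap is $2-1/(k-1)$ for $p=2$, and it is $k/p$ for $p>k/2$. If $k\to\infty$ and $p/\sqrt k\to\lambda>0$, it is asymptotic to $\sqrt k\,(1-e^{-\lambda^2})/\lambda$.

### 4.2 Arbitrary receiver bounds

Put $\beta_t=\min\{b_t,B\}/B\in(0,1]$. After scaling by $1/B$,
$$\mathcal D_{Ss}=\{d:\ 0\le d\le\beta,\ d(\mathcal K)\le1\},\qquad\bar d=\beta,\qquad f(R)=\min\{1,\beta(R)\}.$$
We first show that the two extensions found in [7, Section 4] are the only ones possible.

**Corollary 2** *We have $\rho_1(\mathcal D_{Ss})=1$ if and only if $B\le\min_tb_t$ or $B\ge\sum_tb_t$.*

**Proof.** In these two cases the polyhedron is a simplex or a box, and Theorem 2(i) holds. Otherwise $k\ge2$, $\beta(\mathcal K)>1$, and $\beta_i<1$ for some $i$. Suppose that $\rho_1(\mathcal D_{Ss})=1$, and consider the classes in the proof of Theorem 2. Since $\mathcal K$ is not compatible, some $j$ is outside the class of $i$. For small $\varepsilon>0$, the demand $\beta_ie^i+\varepsilon e^j$ belongs to $\mathcal D_{Ss}$ and violates Claim 2. ■

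If $\beta(\mathcal K)\le1$, the polyhedron is a box and there is no gap. Otherwise the size of the gap is governed by the continuous knapsack problem
$$\Phi=\max\Bigl\{\alpha(\mathcal K):\ 0\le\alpha\le\beta,\ \sum_t\beta_t\alpha_t\le1\Bigr\}.\tag{10}$$

**Theorem 5** *If $\beta(\mathcal K)\ge1$, then $\Phi\ge1$ and*
$$\frac{e-1}{e+1}\,\Phi\ \le\ \rho_1(\mathcal D_{Ss})\ \le\ \rho(\mathcal D_{Ss})\ \le\ \Phi+1 .$$

**Proof.** The vector $\beta/\beta(\mathcal K)$ is feasible in (10), so $\Phi\ge1$.

By linear programming duality, there is $\theta\ge0$ such that
$$\Phi=\theta+\sum_t\beta_t\omega_t,\qquad\text{where }\omega_t=(1-\theta\beta_t)^+ .$$
Let $\eta=\max\{1,\sum_t\beta_t\omega_t\}$. We apply Lemma 1 to $k+1$ vectors of $\mathcal D_{Ss}$. For $t\in\mathcal K$ take $d^t=\beta_te^t$ and $u^t=\theta e^t$. Define the remaining pair by $d^0_t=\beta_t\omega_t/\eta$ and $u^0_t=\eta/\beta_t$. The first sum in (1) is $\theta\beta_t+\omega_t\ge1$. The second is
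$$\theta\,d(\mathcal K)+\eta\max_t d_t/\beta_t\le\theta+\eta\le\Phi+1 .$$
This proves the upper bound.

For the lower bound, let $\alpha$ be optimal in (10). Let $X$ be a random subset of $\mathcal K$ that contains each $t$ independently with probability $\beta_t$. Take all non-empty subsets $M$ as hubs, with
$$x_M=\frac{\Pr[X=M]}{1-1/e},\qquad c_M=\max\{1,\alpha(M)\}.$$
Then $\alpha|_M\in c_M\mathcal D_{Ss}$. Condition (2) holds because
$$\Pr[X\cap R\ne\emptyset]\ge1-e^{-\beta(R)}\ge(1-1/e)\min\{1,\beta(R)\}.$$
Let $\sigma=\mathbb E\,\alpha(X)=\sum_t\beta_t\alpha_t\le1$. Since $0\le\alpha_t\le1$, we have $(1-\alpha(X))^+\le\prod_{t\in X}(1-\alpha_t)$. Therefore
$$\mathbb E\max\{1,\alpha(X)\}=\sigma+\mathbb E(1-\alpha(X))^+\le\sigma+\prod_t(1-\beta_t\alpha_t)\le\sigma+e^{-\sigma}\le1+1/e .$$
So $\sum_Mc_Mx_M\le(e+1)/(e-1)$, and Lemma 3 gives the lower bound. ■

## 5 Some examples

The first two examples show that the bounds of Theorem 3 are sharp, even with a single source. In both, $\mathcal D$ is the down-closure of the convex hull of the vectors $\mathbf 1_M$, $M\in\mathcal M$. We apply Lemma 3 to the hubs $\mathcal M$, with unit costs and $\alpha=\mathbf 1_{\mathcal K}$.

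Let $q$ be a prime power and $k=q^2+q+1$. Identify $\mathcal K$ with the points of a projective plane of order $q$, and let $\mathcal M$ consist of its $k$ lines. Give every hub capacity $\kappa=(q+1)/k$. To route the demand $\mathbf 1_M$, let each line $M'\ne M$ send $\kappa$ to the unique point of $M\cap M'$, and let $M$ divide its own capacity equally among its $q+1$ points. Each point of $M$ lies on $q$ other lines, so it receives $\kappa\,(q+1/(q+1))=1$. The total cost is $q+1$, and hence
$$\rho_1(\mathcal D)\ge\frac k{q+1}=q+\frac1{q+1}>\sqrt k-\frac12 .$$
The last inequality follows from $\bigl(q+\frac12+\frac1{q+1}\bigr)^2>q^2+q+\frac{2q+1}{q+1}>k$. The same network shows that, for these $k$, the factor in Corollary 1 cannot be lowered to $\sqrt k-1/2$. The value $q+1/(q+1)$ is the fractional matching number of the plane, which is extremal among intersecting $(q+1)$-uniform families [9].

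The second example is the network of [3], reversed and with one extra commodity per hub. Let $\mathcal K$ consist of the subsets of $\{1,\dots,N\}$ of size one or two, so that $k=N(N+1)/2$. Let the hub $M_i$ consist of the subsets containing $i$, and give it capacity 1. The dominant vertices are the $N$ vectors $\mathbf 1_{M_j}$. To route $\mathbf 1_{M_j}$, send commodity $\{i,j\}$ through $M_i$ for each $i\neq j$, and commodity $\{j\}$ through $M_j$. The cost is $N$, so $\rho_1(\mathcal D)\ge k/N$. By Theorem 3,
$$\rho_1(\mathcal D)=\rho(\mathcal D)=\frac{N+1}2 .$$
For $N=2$, this polyhedron is the product of a unitary Hose polyhedron with two receivers and the interval $[0,1]$. Thus one independent commodity suffices to raise the gap from 1 to $3/2$.

Finally, consider the Hose model with two receivers of bound 1 and $B=1+\delta$, where $0<\delta<1$. The dominant vertices are $d^1=(1,\delta)$ and $d^2=(\delta,1)$. The weights $u^h=d^h/(1+\delta^2)$ are feasible in (3) and have value $(1+\delta)/(1+\delta^2)$.

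Conversely, take the hubs $\{1\}$ and $\{2\}$ with capacity $\delta$ and cost 1, and the hub $\{1,2\}$ with capacity $1-\delta$ and cost $2/(1+\delta)$. Condition (2) holds, and the total cost is $2(1+\delta^2)/(1+\delta)$. Lemma 3 with $\alpha=(1,1)$ then gives
$$\rho_1(\mathcal D_{Ss})=\rho(\mathcal D_{Ss})=\frac{1+\delta}{1+\delta^2}.$$
For $\delta=1/2$, an instance with ratio $32/31$ is reported in [7, Section 5]. The worst ratio for that polyhedron is exactly $6/5$.

## 6 Conclusions

The equivalence of static and dynamic splittable routing under the unitary single-source Hose model is a special case of the identity $\rho(\mathcal D)=\Gamma(\mathcal D)$, which holds for every bounded demand polyhedron. We have also characterized the polyhedra with no gap, found sharp bounds in terms of $k$ and $N$, and evaluated the gap of the single-source Hose model. The evaluation is exact for equal receiver bounds that divide the source bound, and within a constant factor in general.

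Some questions remain open. Theorem 1 allows the terminals to be placed freely, and we do not have an exact formula for $\rho_1(\mathcal D)$ in general, or even for all Hose bounds. Our upper bounds hold in undirected networks, but our lower bounds use the orientation of the arcs. It would be interesting to find the counterpart of $\Gamma(\mathcal D)$ for undirected networks, and for unsplittable routing, which we have not considered.
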